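\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pik}{\overline{\pi}_k}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Minibatch Optimal Transport Can Increase the Integration Error\\ of Flow Matching in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) is trained with minibatch optimal transport (OT) in order to save integration steps at sampling time. We prove that in high dimension the effect can have the opposite sign. For the standard Gaussian target, we compute the limiting Euler error of the exact velocity field as a function of both the batch size $k$ and the number of steps $n$. For every $n\geqslant3$, every batch size from $2$ up to an exponential in the dimension is strictly worse than independent pairing. Matching makes the probability path thinner without straightening it, and the path amplifies discretization errors when it widens again. With order $\sqrt d$ steps, the reversal holds for a class of rotation-invariant targets, on every regular time grid and for almost every sample, and the error ratio can be arbitrarily large. Finally, for every $K$ we construct a discrete target that independent pairing samples accurately in four Euler steps, while every batch size from $2$ to $K$ fails on every grid with at most $K$ steps.
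\end{abstract}

\section{Introduction}

Flow matching (FM) generates samples by integrating a velocity field that carries a Gaussian source $\mu$ to a target $\nu$ \citep{lipman,liu}. The field is determined by the way noise and data are paired during training. A popular choice is to pair them by solving an optimal transport (OT) problem inside each random batch of size $k$ \citep{fatras,pooladian,tong}. Independent pairing ($k=1$) gives curved trajectories and exact OT ($k=\infty$) gives straight ones, so intermediate batch sizes are expected to reduce the number of function evaluations (NFE) needed for sampling.

\citet{boite} turned this expectation into a precise question. They studied the law $\pik$ of a matched pair and the error $\mathscr E_{n,k}$ of $n$ Euler steps for its exact velocity field. They determined the asymptotics of $\mathscr E_{n,1}$ and $\mathscr E_{1,k}$ for two atoms on the line, conjectured decay as $1/n$ and $1/\sqrt k$ for discrete targets, and left the joint dependence on $(n,k)$ open. Their experiments also contain two anomalies. In dimension $20$ the error does not appear monotone for small $k$, and on images at large NFE the sample quality can deteriorate as $k$ grows.

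Later theory supports the expected picture. \citet{jeon} finds the sharp large-batch asymptotics of $\pik$ for a fixed discrete target. \citet{chen} prove that entropic minibatch couplings strictly improve on independent pairing for a single Euler step, for every $k\geqslant2$. There are two notes of caution. \citet{zhang} report that large gains require very large batches, and \citet{olszewski} show numerically that equally straight couplings can have different Euler errors. None of these works determines whether minibatch OT helps when several steps are taken and the dimension $d$ is much larger than $\log k$. That is the regime studied here. It differs from the regime of the conjecture above, in which the target is fixed and $k\to\infty$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item For $\nu=\mathcal N(0,I_d)$ and $\log k=o(d)$, we compute the limit of the velocity field, and hence of the Euler error for all $(n,k)$. For each $n\geqslant3$, all batch sizes $2\leqslant k\leqslant e^{c_nd}$ are worse than $k=1$. The leading error constant as $n\to\infty$ is an elliptic integral that is strictly \emph{increasing} in $k$ (Theorem~\ref{thm:few}).
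\item With $n\asymp\sqrt d$ steps, the iterates stay where the training points lie. In this regime we prove the reversal, sample by sample, for rotation-invariant targets with a log-concave radial profile. For targets close to a sphere, the error ratio is unbounded (Theorem~\ref{thm:many}).
\item In the Gaussian-to-discrete setting of \citet{boite}, we prove an unbounded separation in NFE. It occurs already at $k=2$, and no choice of time grid removes it (Theorem~\ref{thm:discrete}).
\end{enumerate}
All three results rest on the estimates for the density of $\pik$ given in Section~\ref{sec:plan}.

\section{Background on minibatch optimal transport and flow matching}

Throughout, $\mu=\mathcal N(0,I_d)$ has density $\varphi$, and $\nu\in\mathcal P_2(\R^d)$.

\subsection{Reminders on minibatch optimal transport}

Draw $X^1,\dots,X^k\sim\mu$ and $Y^1,\dots,Y^k\sim\nu$ independently. Quadratic OT between the two batches amounts to maximizing $\sum_i\ip{X^i}{Y^{\sigma(i)}}$ over $\sigma\in\mathfrak S_k$. Choose $\sigma$ uniformly among the maximizers, and let $I$ be an independent uniform index. The \emph{expected batch OT plan} $\pik$ is the law of $(X^I,Y^{\sigma(I)})$. It couples $\mu$ and $\nu$, does not depend on how ties are broken, and equals $\mu\otimes\nu$ for $k=1$ \citep{boite}.

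\subsection{Reminders on flow matching}\label{sec:fm}

For $(X_0,X_1)\sim\pik$, let $X_t=(1-t)X_0+tX_1$ and $u^k_t(x)=\E[X_1-X_0\mid X_t=x]$. Write $\phi^k_t$ for the flow of $u^k$ and $\phi^k$ for its limit as $t\uparrow1$. On a grid $0=t_0<\dots<t_n=1$, the Euler scheme is $x_{j+1}=x_j+(t_{j+1}-t_j)u^k_{t_j}(x_j)$, with output $f^k_n(x_0)=x_n$. The grid is uniform unless stated otherwise. The integration error is
\[
\mathscr E_{n,k}=\E\nm{f^k_n(X_0)-\phi^k(X_0)}\;\geqslant\;W_1\big((f^k_n)_\sharp\mu,\,\nu\big).
\]

We use angular coordinates, as in \citet{salimans}. Define $\varsigma_t>0$ and $\theta\in[0,\pi/2]$ by $(1-t,t)=\varsigma_t(\cos\theta,\sin\theta)$, and set $S=\sin2\theta$ and $C=\cos2\theta$. Then $\mathrm d\theta/\mathrm dt=\varsigma_t^{-2}=1+S$. Let
\[
\zeta=X_t/\varsigma_t=\cos\theta\,X_0+\sin\theta\,X_1,\qquad w=-\sin\theta\,X_0+\cos\theta\,X_1 .
\]
With $\Delta_j=\theta_{j+1}-\theta_j$, the velocity and the Euler scheme take the exact form
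\begin{equation}\label{eq:angular}
u^k_t(\varsigma_t\zeta)=-C\varsigma_t\zeta+\varsigma_t^{-1}\E[w\mid\zeta],\qquad
\zeta_{j+1}=\cos\Delta_j\,\zeta_j+\sin\Delta_j\,\E[w\mid\zeta_j].
\end{equation}
A family of grids is \emph{regular} if $t_j=\chi(j/n)$ for a fixed increasing $\mathcal C^1$ diffeomorphism $\chi$ of $[0,1]$. In that case $n\Delta_j=\omega(\theta_j)+o(1)$ uniformly, for a continuous function $\omega>0$. The uniform grid has $\omega=1+\sin2\theta$.

\section{Expected batch optimal transport plan: density and high-dimensional limits}\label{sec:plan}

The proofs for this section are in Appendix~\ref{app:plan}.

\subsection{Density and rectifiability}

Freeze $X^1=x$ and $Y^1=y$, keep the rest of the batch random, and define
\[
g_k(x,y)=k\,\PP(\sigma(1)=1),\qquad
p(x,y)=\PP_{(X,Y)\sim\mu\otimes\nu}\big(\ip{X-x}{Y-y}\geqslant0\big).
\]

\begin{lem}\label{lem:density}
The function $g_k$ is a density of $\pik$ with respect to $\mu\otimes\nu$. It is continuous in $x$, and
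\[
\nu(\{y\})^{k-1}\leqslant g_k(x,y)\leqslant\min\{k,\;k!\,p(x,y)^{k-1}\}.
\]
\end{lem}

\citet{boite} prove that $\phi^k$ is well defined when $\nu$ has finite support. We need general targets. \citet{hertrich} obtain rectifiability by adding Gaussian noise to a coupling, and the mean of the source batch already supplies such noise.

\begin{prop}[Rectifiability]\label{prop:rect}
For every $\nu$ and $k$, the velocity has a version that is continuous on $[0,1)\times\R^d$ and locally Lipschitz in $x$. With $s=t/(1-t)$ and $z=x/(1-t)$, it equals $(m-x)/(1-t)$ at every point, where $m$ is the mean of the posterior law proportional to
\begin{equation}\label{eq:posterior}
\varphi(z-sy)\,g_k(z-sy,y)\,\nu(\mathrm dy).
\end{equation}
The maps $\phi^k_t$ and $\phi^k$ exist $\mu$-almost everywhere, and they push $\mu$ to the law of $X_t$ and to $\nu$.
\end{prop}

\subsection{Matching probabilities in high dimension}

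For a convex function $V:\R\to[0,\infty)$, let
\[
\nu_V(\mathrm dy)\propto e^{-V(\nm y-\sqrt d)}\mu(\mathrm dy).
\]
Thus $\nu_0=\mu$. For $\lambda\in[0,1)$ and $\beta\geqslant2|\alpha|$, let
\[
\Lambda(\lambda;\alpha,\beta)=-\tfrac12\log(1-\lambda^2)+\frac{\lambda\alpha+\lambda^2\beta/2}{1-\lambda^2}.
\]
We describe $g_k$ at the two scales $\ip xy\asymp d$ and $\ip xy\asymp\sqrt d$.

\begin{prop}[Limits of the density]\label{prop:limits}
Let $d\to\infty$, with $x,y\in\R^d$ depending on $d$.
\begin{enumerate}[leftmargin=*]
\item \emph{(Large deviations).} Suppose that $\nu=\mu$, $\ip xy/d\to\alpha$ and $(\nm x^2+\nm y^2)/d\to\beta$. For fixed $k\geqslant2$,
\[
d^{-1}\log g_k(x,y)\to(k-1)\min_{0\leqslant\lambda<1}\Lambda(\lambda;\alpha,\beta).
\]
If $\alpha>0$ and $\log k=o(d)$, then $g_k(x,y)/k\to1$.
\item \emph{(Fluctuations).} Suppose that $\nu=\nu_V$, $\nm x\sim\nm y\sim\sqrt d$ and $\ip xy/\sqrt d\to T$. For fixed $k$, $g_k(x,y)\to a_k(T)$, where $a_k:\R\to(0,k]$ is log-concave, does not depend on $V$, and is nonconstant if $k\geqslant2$. It is the density, with respect to $\mathcal N(0,1)$, of a random variable $T_k$, and $T_k-\sqrt{2\log k}\to0$ in probability as $k\to\infty$.
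\end{enumerate}
\end{prop}

Matching therefore raises the mean of $\ip{X_0}{X_1}$ by about $\sqrt{2d\log k}$, which is small compared with $d$. It also reduces the spread of $\ip{X_0}{X_1}$, and this second effect does not fade as the dimension grows.

\section{Flow matching under expected batch optimal transport in high dimension}\label{sec:flow}

All statements concern the exact velocity field. The proofs are in Appendix~\ref{app:flow}.

\subsection{Limit of the velocity field}

For $k\in\{2,3,\dots,\infty\}$, $S\in(0,1]$ and a parameter $\ell\geqslant0$, put $\lambda=\ell/k$, which is $0$ if $k=\infty$, and
\[
D=1+S\ell-\lambda(S+\ell),\qquad N=S+2\ell+S\ell^2,\qquad F=4+2(\ell-2\lambda)\frac{S-\lambda}{1-\lambda^2}.
\]
Let $\ell$ range from $0$ to the first zero $\ell_*\in(0,\infty]$ of $S-\lambda F$. By Lemma~\ref{lem:gamma}, the equations
\begin{equation}\label{eq:gamma}
r^2=\frac{D\,(S-\lambda F)}{N},\qquad\gamma=\frac{\ell-\lambda}{D}
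\end{equation}
define a positive function $\gamma_k(S,r)$ of $r\in(0,1)$. If $r\geqslant1$, $S=0$ or $k=1$, we set $\ell=0$ and $\gamma_k=0$. We say that batch sizes $(k_d)$ are \emph{of type $k$} if $k_d\to k$ and $\log k_d=o(d)$.

\begin{prop}[Limit velocity]\label{prop:velocity}
Let $\nu=\mu$, let $t\in[0,1)$, and let $(k_d)$ be of type $k$. If $\nm x/(\varsigma_t\sqrt d)\to r>0$, then
\[
u^{k_d}_t(x)=-C\big(1-(1+S)\gamma_k(S,r)\big)\,x+o(\sqrt d).
\]
\end{prop}

Since $g_k\leqslant k$, the point $X_t$ concentrates on the shell $r=1$. The flow is radial, so $\phi^{k_d}_t(X_0)=\varsigma_tX_0+o(\sqrt d)$ in probability, just as for independent pairing. To leading order, no straightening takes place. Euler iterates, however, fall inside the shell, where $\gamma_k>0$. The correction pushes them back towards the shell while $t<1/2$, and away from it once $t>1/2$.

\subsection{Numerical integration with few steps}

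By \eqref{eq:angular}, the limiting dynamics is the scalar recursion
\begin{equation}\label{eq:recursion}
r_0=1,\qquad r_{j+1}=r_j\big(\cos\Delta_j+C_j\,\gamma_k(S_j,r_j)\sin\Delta_j\big),\qquad e_{n,k}=1-r_n .
\end{equation}
Our first main result shows that the second half of the trajectory always outweighs the first.

\begin{thm}[Reversal for the Gaussian target]\label{thm:few}
Let $\nu=\mu=\mathcal N(0,I_d)$.
\begin{enumerate}[leftmargin=*]
\item \emph{(Joint law).} If $n$ is fixed and $(k_d)$ is of type $k$, then $\nm{f^{k_d}_n(X_0)-\phi^{k_d}(X_0)}/\sqrt d\to e_{n,k}$ in probability.
\item \emph{(Reversal).} For all $n\geqslant3$ and $k\in\{2,\dots,\infty\}$, we have $e_{n,k}>e_{n,1}$. Moreover, there are $c_n>0$ and $d_n$ such that
\[
\mathscr E_{n,k}\geqslant W_1\big((f^k_n)_\sharp\mu,\nu\big)\geqslant(1+c_n)\,\mathscr E_{n,1}
\qquad\text{whenever }d\geqslant d_n\text{ and }2\leqslant k\leqslant e^{c_nd}.
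\]
\item \emph{(Error constant).} With $\kappa=(k-1)/(k+2)$, and $\kappa=1$ for $k=\infty$,
\[
\lim_{n\to\infty}n\,e_{n,k}=\frac12\int_0^{\pi/2}\frac{1+\sin2\theta}{\sqrt{1-\frac\kappa2\sin^22\theta}}\,\mathrm d\theta .
\]
\end{enumerate}
\end{thm}

The constant in part 3 increases strictly with $k$, from about $1.285$ to about $1.550$. The threshold $n\geqslant3$ is sharp, since $e_{1,k}=1$ and $e_{2,k}=1/2$ for all $k$. The bound on $W_1$ shows that the generated distribution itself is worse.

\subsection{Numerical integration with many steps}

When $n$ is fixed, the iterates visit points that are exponentially rare under the law of $X_t$. One might suspect that the reversal depends on this. We therefore take $n\asymp\sqrt d$, so that the iterates remain within the typical fluctuations of $\nm{X_t}$.

\begin{thm}[Reversal on the typical set]\label{thm:many}
Let $\nu=\nu_V$ and fix $k\geqslant2$. Use a regular family of grids, and let $d\to\infty$ with $\sqrt d/n\to\epsilon\in(0,\infty)$.
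\begin{enumerate}[leftmargin=*]
\item \emph{(Almost every sample).} The ratio
\[
\frac{\nm{f^k_n(X_0)-\phi^k(X_0)}}{\nm{f^1_n(X_0)-\phi^1(X_0)}}
\]
converges in law to a random variable $\mathcal R_k$, and $\mathcal R_k>1$ almost surely.
\item \emph{(Thin shells).} Let $V(b)=(\tau^{-2}-1)b^2$ with $\tau\in(0,1]$. As $k\to\infty$, $\mathcal R_k$ converges in probability to
\[
\frac{\int_0^{\pi/2}\omega(\theta)/s_0(\theta)\,\mathrm d\theta}{\int_0^{\pi/2}\omega(\theta)/s_1(\theta)\,\mathrm d\theta},
\qquad s_i(\theta)^2=\tfrac12\cos^4\theta+\tfrac{\tau^2}2\sin^4\theta+i\sin^2\theta\cos^2\theta\quad(i=0,1).
\]
This limit is of order $\tau^{-1/2}/\log(1/\tau)$ as $\tau\to0$.
\end{enumerate}
\end{thm}

The quantity $s_i(\theta)$ is the width of the shell that carries $\zeta$. Its last term comes from the fluctuations of $\ip{X_0}{X_1}$, which matching removes. Each Euler step makes the same inward error under both couplings. The flow preserves quantiles of the radius, so it multiplies this error by the final width divided by the current width. A thinner intermediate shell thus gives a larger final error.

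\subsection{Discrete targets}

For finitely supported targets the failure can be complete. We use the L\'evy--Prokhorov distance $d_{\mathrm{LP}}(\rho,\nu)\in[0,1]$. It is the infimum of the $\eta>0$ such that $\nu(E)\leqslant\rho(E^\eta)+\eta$ for all Borel sets $E$, where $E^\eta$ is the $\eta$-neighborhood of $E$.

\begin{thm}[Unbounded separation in NFE]\label{thm:discrete}
For every $\varepsilon\in(0,1)$ and every integer $K\geqslant4$, there are a dimension $d$ and a finitely supported $\nu$ on $\R^d$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item \emph{(Independent pairing).} For all $4\leqslant n\leqslant K$, the uniform grid gives $d_{\mathrm{LP}}((f^1_n)_\sharp\mu,\nu)\leqslant\varepsilon$.
\item \emph{(Minibatch OT).} For all $2\leqslant k\leqslant K$ and every grid with $n\leqslant K$ steps, $d_{\mathrm{LP}}((f^k_n)_\sharp\mu,\nu)\geqslant1-\varepsilon$.
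\end{enumerate}
\end{thm}

An Euler iterate lags behind the exact trajectory. The noise $z-sy$ that would explain it is then negatively correlated with the atom $y$ towards which it should move. Independent pairing tolerates this. Minibatch OT almost never forms such pairs, so the posterior \eqref{eq:posterior} rejects $y$. Our target contains very rare atoms that escape this rejection and take over the posterior.

\section{Conclusion}

The transport cost of $\pik$ is nonincreasing in $k$ \citep{boite}, but the integration error can move the other way. In high dimension, matching changes how the flow propagates errors long before it changes the trajectories. For the Gaussian target this makes every subexponential batch size worse than independent pairing, as soon as three steps are used. For other targets the loss is unbounded. There is therefore no general rule by which OT batch size can be exchanged for function evaluations.

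\paragraph{Limitations and future directions.}
\begin{itemize}[leftmargin=*]
\item We do not claim a reversal for every target. Data with a few dominant directions may be straightened by moderate batches, and the two effects then compete.
\item The results are about exact velocities and the Euler method. They offer a possible mechanism for the anomalies reported by \citet{boite}, but they do not show that trained networks follow it.
\item The target in Theorem~\ref{thm:discrete} is a worst case in very large dimension, and its analysis uses the velocity outside the typical set.
\item The batch size at which matching starts to help for the Gaussian target is at least exponential in $d$. Its exponent remains open.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:plan}}\label{app:plan}

We use repeatedly that translating all sources by one vector, or all targets by one vector, does not change the set of optimal permutations. Auxiliary notation is local to each subsection.

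\subsection{Density and rectifiability (Lemma~\ref{lem:density} and Proposition~\ref{prop:rect})}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
For bounded $\psi$, exchangeability gives
\[
\int\psi\,\mathrm d\pik=\frac1k\sum_{i,j}\E\big[\psi(X^i,Y^j)\mathbf 1_{\sigma(i)=j}\big]=\E\big[\psi(X^1,Y^1)\,g_k(X^1,Y^1)\big].
\]
Now fix $(x,y)$. If two permutations assign different target points to some source, they do so for some source $X^i$ with $i\geqslant2$. Since $X^i$ has a density, their values differ almost surely. The set of maximizers is thus almost surely constant near $x$, and continuity follows by bounded convergence.

If all targets equal $y$, then $\sigma$ is uniform, which gives the lower bound. The bound $g_k\leqslant k$ is clear. Finally, consider one of the $(k-1)!$ permutations $\sigma'$ that fix $1$. If it is optimal, then exchanging the targets of sources $1$ and $i$ does not improve it, so $\ip{X^i-x}{Y^{\sigma'(i)}-y}\geqslant0$ for all $i\geqslant2$. These $k-1$ events are independent, each of probability $p(x,y)$. A union bound concludes.
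\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
The batch mean $\bar X\sim\mathcal N(0,I_d/k)$ is independent of the centered sources $X^i-\bar X$, and the matching depends on the sources only through the latter. Hence $X_0=X'+\bar X$, with $\bar X$ independent of $(X',X_1)$. The density $\rho_t$ of $X_t$ and the field $\rho_t(x)\E[X_1\mid X_t=x]$ are therefore convolutions of finite measures with $\mathcal N(0,(1-t)^2I_d/k)$. They and their spatial derivatives are jointly continuous for $t<1$, and $\rho_t>0$. This proves the regularity.

Bayes' formula expresses these two functions through \eqref{eq:posterior} almost everywhere. By the continuity in Lemma~\ref{lem:density}, it does so everywhere.

The pair $(\rho,u^k)$ solves the continuity equation, and $\int_0^1\!\int\nm{u^k_t}\,\mathrm d\rho_t\,\mathrm dt\leqslant\E\nm{X_1-X_0}<\infty$. For a locally Lipschitz field with this integrability, almost every trajectory exists on each interval $[0,t]$ with $t<1$, and the flow pushes $\rho_0$ to $\rho_t$ \citep[Proposition~8.1.8]{ags}. The same integral is the mean length of the trajectories. So almost every trajectory converges as $t\uparrow1$, and the limit has law $\nu$.
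\end{proof}

\subsection{Limits of the density (Proposition~\ref{prop:limits})}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(1)]
A Gaussian integral and Markov's inequality give
\begin{equation}\label{eq:chernoff}
p(x,y)\leqslant\E e^{\lambda\ip{X-x}{Y-y}}=\exp\Big\{d\,\Lambda\Big(\lambda;\frac{\ip xy}d,\frac{\nm x^2+\nm y^2}d\Big)\Big\}.
\end{equation}
With Lemma~\ref{lem:density}, this proves the upper bound.

The lower bound uses Cram\'er's change of measure. The function $\Lambda=\Lambda(\cdot;\alpha,\beta)$ is strictly convex and diverges at $1$. Let $\lambda$ be its minimizer, so that $\lambda\Lambda'(\lambda)=0$, and take $\lambda'\in(\lambda,1)$. Tilt the law of each pair $(X^i,Y^i)$, $i\geqslant2$, by $e^{\lambda'\ip{X^i-x}{Y^i-y}}$. The tilted pairs are independent and Gaussian, with means of norm $O(\sqrt d)$ and cross-covariance $\frac{\lambda'}{1-\lambda'^2}I_d$.

The matching maximizes $\sum_iG_{i\sigma(i)}$, where $G_{ij}=\ip{X^i-x}{Y^j-y}/d$. The first row and column of $G$ vanish. Under the tilted law, for distinct $i,j\geqslant2$,
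\[
G_{ii}\to\Lambda'(\lambda')>0,\qquad G_{ij}\to\Lambda'(\lambda')-\frac{\lambda'}{1-\lambda'^2}
\]
in probability. So, with tilted probability tending to $1$, every row $i\geqslant2$ has a strict maximum on the diagonal, and the identity is the unique maximizer. Undoing the tilt on this event gives
\[
\liminf d^{-1}\log g_k\geqslant(k-1)\big(\Lambda(\lambda')-\lambda'\Lambda'(\lambda')\big).
\]
Let $\lambda'\downarrow\lambda$ to conclude.

Now let $\alpha>0$ and $\log k=o(d)$. For $(i,j)\neq(1,1)$, the event $|\ip{X^i}{Y^j}|>\alpha d/4$ has exponentially small probability. With probability tending to $1$, none of these events occurs. Any permutation that does not fix $1$ is then improved by one exchange.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(2)]
The targets $Y^j$, $j\geqslant2$, have uniform directions, and $\nm{Y^j}/\sqrt d\to1$ in probability. Consider the matrix $(\ip{X^i}{Y^j}/\sqrt d)$. The entries $j\geqslant2$ of its first row converge in law to independent standard Gaussians. Given the targets, the other rows are independent centered Gaussian vectors whose covariance tends to $I_k$. Ties have probability zero in the limit. Hence
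\[
g_k(x,y)\to a_k(T)=k!\,\PP(\text{the identity is optimal for }G\mid G_{11}=T),
\]
where $G$ is now a $k\times k$ matrix of independent standard Gaussians.

The matrices for which the identity is optimal form a convex cone. Marginals of log-concave functions are log-concave \citep{prekopa}, so $a_k$ is log-concave. It is positive and at most $k$, and for $k\geqslant2$ it tends to $0$ at $-\infty$. By exchangeability, it is the density with respect to $\mathcal N(0,1)$ of a uniformly chosen matched entry $T_k$ of $G$.

Since $a_k\leqslant k$, we have $\E(T_k-\sqrt{2\log k})_+\leqslant k\,\E(G_{11}-\sqrt{2\log k})_+\to0$. Matching the rows greedily, as in \citet{mordant}, gives
\[
\E T_k\geqslant\frac1k\sum_{j\leqslant k}\E\max_{i\leqslant j}G_{1i}=\sqrt{2\log k}-o(1).
\]
Together these show that $\E|T_k-\sqrt{2\log k}|\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:flow}}\label{app:flow}

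We treat the limit velocity first, and then the three theorems in order. In the first three subsections, the endpoints are written
\[
x=\cos\theta\,\zeta-\sin\theta\,w,\qquad y=\sin\theta\,\zeta+\cos\theta\,w,
\]
so that
\begin{equation}\label{eq:stats}
\ip xy=\tfrac S2(\nm\zeta^2-\nm w^2)+C\ip\zeta w,\qquad\nm x^2+\nm y^2=\nm\zeta^2+\nm w^2 .
\end{equation}
For $\nu=\nu_V$, formula \eqref{eq:posterior} says that the law of $w$ given $\zeta$ is
\begin{equation}\label{eq:P}
P(\mathrm dw)=Z^{-1}g_k(x,y)\,e^{-V(\nm y-\sqrt d)}\,\mu(\mathrm dw).
\end{equation}
By rotation invariance the velocity is radial. Trajectories cannot cross each other or the origin. Hence, for every $k$, the map $\phi^k$ is the increasing radial rearrangement of $\mu$ onto $\nu_V$. For $V=0$ it is the identity.

\subsection{Limit velocity (Proposition~\ref{prop:velocity})}

\begin{lem}\label{lem:gamma}
Fix $k\in\{2,\dots,\infty\}$ and $S\in(0,1]$. As $\ell$ runs over $[0,\ell_*)$, the quantity $r$ in \eqref{eq:gamma} decreases strictly from $1$ to $0$, and $\gamma$ increases strictly from $0$. Moreover:
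\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $\gamma\leqslant r^{-2}-1$ and $\gamma\leqslant4/(3S)$;
\item $\gamma/(1-r^2)\to\kappa S/(2-\kappa S^2)$ as $r\uparrow1$, locally uniformly in $S\in(0,1]$;
\item $(1-r^2)/\gamma^{4/3}$ is nonincreasing in $\gamma$ as long as $\gamma\leqslant3/8$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $F\geqslant4$ while $\lambda\leqslant S/4$, so $\lambda<S/4$ on $[0,\ell_*)$. On this interval $F$ is nondecreasing and
\[
D=1-\lambda^2+(\ell-\lambda)(S-\lambda)>0 .
\]
This identity gives $\gamma(S-\lambda)<1$, and hence $\gamma\leqslant4/(3S)$. Put $U=1+S\ell$. Both
\[
\frac DU=1-\lambda\frac{S+\ell}{1+S\ell}\qquad\text{and}\qquad\frac{U^2}N=\frac S{1-C^2/U^2}
\]
are nonincreasing in $\ell$. So $D/N$ decreases strictly, and so does $r$. The end values of $r$ are read from \eqref{eq:gamma}. Direct differentiation gives
\begin{equation}\label{eq:elasticity}
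\frac{\mathrm d\log\gamma}{\mathrm d\log\ell}=\frac{1+\ell\lambda}D\geqslant\frac1D .
\end{equation}
Since $N\geqslant S(1+\ell)^2$ and $D\leqslant1+\ell$, we have $r^2(1+\gamma)\leqslant(D+\ell)/(1+\ell)^2\leqslant1$. This completes (a).

Next, $N-DS=\ell(U+C^2)+\lambda(U-C^2)$, and therefore
\[
\Theta:=\frac{1-r^2}\gamma=\frac1{1-1/k}\cdot\frac{DU}N\cdot\Big[1+\frac1k+\Big(1-\frac1k\Big)\frac{C^2}U+\frac D{kU}F\Big].
\]
At $\ell=0$ this equals $(2-\kappa S^2)/(\kappa S)$, which proves (b).

In this expression, $DU/N$, $C^2/U$ and $D/U\leqslant1$ are nonincreasing, and only $F$ can increase. This proves (c) for $k=\infty$. For finite $k$,
\[
\frac{\mathrm dF}{\mathrm d\lambda}=2(k-2)\frac{S-2\lambda+S\lambda^2}{(1-\lambda^2)^2}\leqslant2(k-2).
\]
Using $\lambda=\gamma D/(k-1)$, we obtain
\[
\frac{\mathrm d\log\Theta}{\mathrm d\log\ell}\leqslant\frac{2(k-2)\lambda}{k+1}=\frac{2(k-2)}{k^2-1}\,\gamma D\leqslant\frac4{15}\,\gamma D .
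\]
Also $D\leqslant1+\gamma D$. By \eqref{eq:elasticity}, for $\gamma\leqslant3/8$,
\[
\frac{\mathrm d\log\Theta}{\mathrm d\log\gamma}\leqslant\frac4{15}\,\frac\gamma{(1-\gamma)^2}<\frac13 .
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:velocity}]
The case $k=1$ is immediate from \eqref{eq:angular}. Let $k\geqslant2$ and $\nm\zeta/\sqrt d\to r$. Take $\ell,\lambda,D,\gamma$ as in \eqref{eq:gamma}, and set
\[
Q=\mathcal N(C\gamma\zeta,\,vI_d),\qquad v=(1-\lambda^2)/D .
\]
We will show that the posterior \eqref{eq:P} satisfies
\begin{equation}\label{eq:PQ}
\log\frac{\mathrm dP}{\mathrm dQ}(w)\leqslant o(1)\,(d+\nm w^2)\qquad\text{uniformly in }w.
\end{equation}
The inequality $W_2^2(P,Q)\leqslant2v\,\mathrm{KL}(P\,|\,Q)$ of \citet{talagrand} then gives $W_2^2(P,Q)\leqslant o(1)(d+W_2^2(P,Q))$. So $\E[w\mid\zeta]=C\gamma\zeta+o(\sqrt d)$, and \eqref{eq:angular} concludes. Below, $\alpha_w$ and $\beta_w$ denote the two quantities in \eqref{eq:stats} divided by $d$.

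\emph{Finite $k$.} Completing the square shows that
\[
e^{(k-1)d\Lambda(\lambda;\alpha_w,\beta_w)}\mu(\mathrm dw)=e^{d\Psi(\lambda)+o(d)}Q(\mathrm dw),
\]
where the $o(d)$ term does not depend on $w$ and, with $D=1+(k-1)S\lambda-k\lambda^2$,
\[
2\Psi(\lambda)=-(k-2)\log(1-\lambda^2)-\log D+r^2\,\frac{(k-1)\lambda(S+k\lambda)}D .
\]
Differentiation gives
\[
2\Psi'(\lambda)=\frac{k-1}{D^2}\big(r^2N-D(S-\lambda F)\big).
\]
By the choice of $\ell$, either $\Psi'(\lambda)=0$, or $\lambda=0$ and $\Psi'(0)\geqslant0$.

Under $Q$, the pair $(\alpha_w,\beta_w)$ converges in probability and in mean to a constant $(\alpha,\beta)$. Since $\partial_\lambda\Lambda$ is affine in its last two arguments, $\Psi'(\lambda)=(k-1)\partial_\lambda\Lambda(\lambda;\alpha,\beta)$. Thus $\lambda$ minimizes $\Lambda(\cdot;\alpha,\beta)$. By Proposition~\ref{prop:limits}(1),
\[
g_k\geqslant e^{(k-1)d\Lambda(\lambda;\alpha_w,\beta_w)-o(d)}
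\]
on a set of $Q$-probability tending to $1$. Hence $Z\geqslant e^{d\Psi(\lambda)-o(d)}$. On the other hand, Lemma~\ref{lem:density} and \eqref{eq:chernoff} give $g_k\leqslant k!\,e^{(k-1)d\Lambda(\lambda;\alpha_w,\beta_w)}$ everywhere. This proves \eqref{eq:PQ}.

\emph{Infinite $k$.} Now $e^{\ell\ip xy}\mu(\mathrm dw)=e^{d\Psi(\ell)+o(d)}Q(\mathrm dw)$, where $D=1+S\ell$ and
\[
2\Psi(\ell)=-\log D+r^2\,\frac{\ell(S+\ell)}D,\qquad2\Psi'(\ell)=\frac{r^2N-DS}{D^2}.
\]
The function $\Psi$ is strictly convex. By the choice of $\ell$, we have $\Psi'(\ell)\geqslant0$ and $\ell\Psi'(\ell)=0$. Under the tilt with parameter $\ell'>\ell$, $\alpha_w\to\Psi'(\ell')>0$ and $\beta_w$ converges. By Proposition~\ref{prop:limits}(1), $g_{k_d}\geqslant1$ with tilted probability tending to $1$. Hence
\[
\liminf d^{-1}\log Z\geqslant\Psi(\ell')-\ell'\Psi'(\ell'),
\]
and letting $\ell'\downarrow\ell$ gives $Z\geqslant e^{d\Psi(\ell)-o(d)}$.

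For the upper bound, fix an integer $m>2\ell$. When $k_d>m$, Lemma~\ref{lem:density} and the inequality $k!\leqslant k^{k-1}$ give $g_{k_d}\leqslant k_d(k_dp)^m$, as one sees by separating the cases $k_dp\geqslant1$ and $k_dp<1$. Applying \eqref{eq:chernoff} with parameter $\ell/m$ yields
\[
\log g_{k_d}\leqslant(m+1)\log k_d+\ell\ip xy+O(1/m)\,(d+\nm w^2).
\]
Letting $m\to\infty$ sufficiently slowly proves \eqref{eq:PQ}.
\end{proof}

\subsection{Few steps (Theorem~\ref{thm:few})}

Put $G_j=(1+S_j)\gamma_k(S_j,r_j)$. On the uniform grid, \eqref{eq:recursion} is equivalent to
\[
\varsigma_{t_{j+1}}r_{j+1}=A_j\,\varsigma_{t_j}r_j,\qquad A_j=1-\frac{C_j}n(1-G_j).
\]
In particular, $r_n=\prod_{j<n}A_j$. We have $A_0=1-1/n$, and $A_{n/2}=1$ when $n$ is even. The reflection $t\mapsto1-t$ preserves $\varsigma_t$ and $S$, and changes the sign of $C$. So, for $1\leqslant j<n/2$ and $a=C_j/n$,
\begin{equation}\label{eq:pair}
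A_j=1-a+aG_j,\qquad A_{n-j}=1+a-aG_{n-j}.
\end{equation}

\paragraph{Step 1: The recursion stays positive.}
Clearly $A_j>0$ in \eqref{eq:pair}. Let $t=j/n$. Since $S/(1+S)=2t(1-t)$, Lemma~\ref{lem:gamma}(a) gives
\[
aG_{n-j}\leqslant\frac{2C_j}{3nt(1-t)}\leqslant\frac{2C_j}{3(1-t)}\leqslant1 .
\]
The last inequality uses $C_j\leqslant1$ if $t\leqslant1/3$, and $C_j\leqslant3/5$ otherwise. By induction, $r_j>0$ for all $j<n$.

\paragraph{Step 2: Bounds on the first half.}
Let $n\geqslant3$ and $1\leqslant j<n/2$. Then $a\leqslant1/5$: this is clear for $n\geqslant5$, and it is an equality for $n=3,4$. Since $C_i\geqslant0$ for $i<j$, \eqref{eq:recursion} gives
\[
1-r_j^2\leqslant\sum_{i<j}\sin^2\Delta_i,\qquad\sin\Delta_i=\frac1{n\,\varsigma_{t_i}\varsigma_{t_{i+1}}}\leqslant\frac2n .
\]
As $\sum_{i<j}\Delta_i\leqslant\pi/4$, the sum is at most $\pi/(2n)$, which is less than $1/5$ for $n\geqslant8$. For $n=3,4,5,6,7$ its largest values are
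\[
\tfrac15,\qquad\tfrac1{10},\qquad\tfrac{38}{221},\qquad\tfrac7{65},\qquad\tfrac1{37}+\tfrac{49}{1073}+\tfrac{49}{725}.
\]
In all cases $r_j^2\geqslant4/5$. By Lemma~\ref{lem:gamma}(a), $\gamma_k(S_j,r_j)\leqslant1/4$ and $G_j\leqslant1/2$.

\paragraph{Step 3: Pairing step $j$ with step $n-j$.}
Let $k\geqslant2$. We prove, by downward induction on $1\leqslant j<n/2$, that
\begin{equation}\label{eq:pairbound}
A_jA_{n-j}\leqslant1-(C_j/n)^2,\quad\text{with strict inequality if }r_j<1.
\end{equation}
If $r_j\geqslant1$, then $G_j=0$ and the claim follows from \eqref{eq:pair}. Suppose that $r_j<1$. By the induction hypothesis and Step 2,
\[
\frac{r_{n-j}}{r_j}=A_j\prod_{j<i<n/2}A_iA_{n-i}\leqslant A_j\leqslant1-\frac a2 .
\]
Since $r_j^2/(1-r_j^2)\geqslant4$, it follows that
\[
\frac{1-r_{n-j}^2}{1-r_j^2}\geqslant1+4a-a^2 .
\]
Let $\gamma<\gamma'$ be the values of $\gamma_k(S_j,\cdot)$ at $r_j$ and $r_{n-j}$. If $\gamma'>3/8$, then $\gamma'/\gamma\geqslant3/2\geqslant(1+a)/(1-a)$. Otherwise Lemma~\ref{lem:gamma}(c) gives
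\[
\frac{\gamma'}\gamma\geqslant(1+4a-a^2)^{3/4}\geqslant\frac{1+a}{1-a}.
\]
The last inequality compares a concave function with a convex one, so it suffices to check it at $a=0$ and at $a=1/5$, where $1.76^3>1.5^4$. In both cases $(1-a)G_{n-j}\geqslant(1+a)G_j>0$. Therefore
\[
A_jA_{n-j}=1-a^2+a\big[(1+a)G_j-(1-a)G_{n-j}\big]-a^2G_jG_{n-j}<1-a^2 .
\]
This proves \eqref{eq:pairbound}.

For $k=1$, each pair equals $1-(C_j/n)^2$. Since $r_1=\cos\Delta_0<1$, the inequality is strict at $j=1$. Thus $e_{n,k}>e_{n,1}>0$ for $n\geqslant3$.

\paragraph{Step 4: Parts 1 and 2.}
We have $\nm{X_0}/\sqrt d\to1$ in probability. By Step 1, Proposition~\ref{prop:velocity} applies at each of the $n$ steps, so $f^{k_d}_n(X_0)=r_nX_0+o(\sqrt d)$ in probability. As $\phi^k=\mathrm{id}$, part 1 follows.

Test against the $1$-Lipschitz function $y\mapsto|\nm y-\sqrt d|$, whose $\nu$-mean is bounded. Fatou's lemma gives
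\[
\liminf_{d\to\infty}W_1\big((f^{k_d}_n)_\sharp\mu,\nu\big)/\sqrt d\geqslant e_{n,k}.
\]
For $k=1$ the scheme is exactly linear, so $\mathscr E_{n,1}/\sqrt d\to e_{n,1}$. Suppose that no pair $(c_n,d_n)$ exists. Then there are dimensions $d\to\infty$ and batch sizes $k_d\geqslant2$ with $\log k_d=o(d)$ along which $\limsup W_1/\mathscr E_{n,1}\leqslant1$. A subsequence is of type $k$ for some $k\in\{2,\dots,\infty\}$, which contradicts $e_{n,k}>e_{n,1}$.

\paragraph{Step 5: Part 3.}
Let $\varepsilon_j=1-r_j$, and write \eqref{eq:recursion} as
\[
\varepsilon_{j+1}=(1-b_j\sin\Delta_j)\,\varepsilon_j+r_j(1-\cos\Delta_j),\qquad b_j=\frac{r_jC_j\gamma_k(S_j,r_j)}{\varepsilon_j},\quad b_0=0 .
\]
By Lemma~\ref{lem:gamma}(a), $|b_j|\leqslant3$ while $r_j\in[1/2,1)$. For large $n$, Gronwall's lemma gives $0<\varepsilon_j=O(1/n)$ for all $j\geqslant1$. By Lemma~\ref{lem:gamma}(b), $b_j=b(\theta_j)+o(1)$ locally uniformly on $(0,\pi/2)$, where
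\[
b(\theta)=\frac{2\kappa SC}{2-\kappa S^2}=-\frac{\mathrm d}{\mathrm d\theta}\log\sqrt{2-\kappa S^2}.
\]
Solving the linear recursion and using bounded convergence,
\[
n\varepsilon_n\to\int_0^{\pi/2}\frac{\omega(\theta)}2\exp\Big(-\int_\theta^{\pi/2}b\Big)\mathrm d\theta
=\frac12\int_0^{\pi/2}\frac{1+S}{\sqrt{1-\kappa S^2/2}}\,\mathrm d\theta .
\]
This completes the proof of Theorem~\ref{thm:few}.\qed

\subsection{Many steps (Theorem~\ref{thm:many})}

For real random variables, write $U\preceq U'$ if every increment of the quantile function of $U$ is at most the corresponding increment for $U'$. We use two known facts.
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item If $U$ has a log-concave density with respect to $\mathcal N(0,1)$, then it is the image of $\mathcal N(0,1)$ under an increasing $1$-Lipschitz map \citep{caffarelli}. In particular, $T_k\preceq T_1$.
\item If $U\preceq U'$, and $Z$ is independent of both and has a log-concave density, then $U+Z\preceq U'+Z$ \citep{lewis}; see also \citet[Section~3.B]{shaked}. Taking $U=0$ gives $Z\preceq U'+Z$.
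\end{enumerate}

\paragraph{Step 1: Limit of the radial velocity.}
Let the angle converge to $\theta\in[0,\pi/2]$, and let $\nm\zeta-\sqrt d\to\xi$. For $w\sim\mu$, the pair $(\ip w\zeta/\nm\zeta,\ \nm w-\sqrt d)$ converges in law to $(W,W')\sim\mathcal N(0,1)\otimes\mathcal N(0,\frac12)$. Expanding the norms, $(\nm x-\sqrt d,\ \nm y-\sqrt d,\ \ip xy/\sqrt d)$ converges jointly with it to $(A,B,T)$, where
\begin{equation}\label{eq:ABT}
\begin{aligned}
A&=\xi\cos^2\theta+W'\sin^2\theta-\tfrac S2W,\\
B&=\xi\sin^2\theta+W'\cos^2\theta+\tfrac S2W,\\
T&=S(\xi-W')+CW .
\end{aligned}
\end{equation}
The weight $g_ke^{-V}$ in \eqref{eq:P} is bounded by $k$. By Proposition~\ref{prop:limits}(2), it converges jointly in law to $\Omega=a_k(T)e^{-V(B)}>0$. So the radial component of $\E[w\mid\zeta]$ converges to
\[
b(\theta,\xi)=\E[W\Omega]/\E[\Omega].
\]
This holds along arbitrary convergent sequences, hence locally uniformly on $[0,\pi/2]\times\R$. The function $b$ is continuous.

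The linear map $(\xi,W',W)\mapsto(A,B,T)$ preserves $\mathcal N(0,\frac12)\otimes\mathcal N(0,\frac12)\otimes\mathcal N(0,1)$. Inverting \eqref{eq:ABT} gives $\xi=\Xi_\theta$ and $W=\partial_\theta\Xi_\theta$, where
\[
\Xi_\theta=A\cos^2\theta+B\sin^2\theta+T\sin\theta\cos\theta .
\]
Reweight this Gaussian law by $\Omega$. Then $A$, $B$ and $T$ are independent, with $A\sim\mathcal N(0,\frac12)$, with $B$ of density proportional to $e^{-b^2-V(b)}$, and with $T$ distributed as $T_k$. Under this law,
\[
b(\theta,\xi)=\E[\partial_\theta\Xi_\theta\mid\Xi_\theta=\xi].
\]
The density of $\Xi_\theta$ is proportional to $e^{-\xi^2}\E[\Omega]$, so it is positive and jointly continuous. It is log-concave in $\xi$, as a convolution of log-concave laws. The distribution function $H_\theta$ of $\Xi_\theta$ therefore satisfies the transport equation $\partial_\theta H+b\,\partial_\xi H=0$ and is $\mathcal C^1$. The functions $H_0$ and $H_{\pi/2}$ do not depend on $k$.

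\paragraph{Step 2: Limit of the scheme.}
Let $\xi_j=\nm{\zeta_j}-\sqrt d$. As long as $\xi_j$ stays bounded, \eqref{eq:angular} gives
\[
\xi_{j+1}=\xi_j+\Delta_j\big(b(\theta_j,\xi_j)-\tfrac\epsilon2\,\omega(\theta_j)+o(1)\big).
\]
In the variable $q=H_\theta(\xi)$, the associated ODE is
\begin{equation}\label{eq:ode}
q'=-\tfrac\epsilon2\,\omega(\theta)\,J_k(\theta,q),\qquad J_k(\theta,q)=H_\theta'\big(H_\theta^{-1}(q)\big).
\end{equation}
The function $J_k$ is continuous. It is concave in $q$ by log-concavity, hence locally Lipschitz on $(0,1)$, uniformly in $\theta$. By (F2),
\[
J_k(\theta,q)\leqslant2J_k(0,q)\ \text{ on }[0,\tfrac\pi4],\qquad J_k(\theta,q)\leqslant2J_k(\tfrac\pi2,q)\ \text{ on }[\tfrac\pi4,\tfrac\pi2].
\]
So $H_0^{-1}(q)$ has bounded speed on the first interval, and $H_{\pi/2}^{-1}(q)$ has bounded speed on the second. Thus, from each $q_0\in(0,1)$, equation \eqref{eq:ode} has a unique solution $q^k$, which stays in $(0,1)$. By Arzel\`a--Ascoli and uniqueness, the scheme converges to this solution, locally uniformly in $\xi_0$.

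The exact map is the increasing radial rearrangement, so $\nm{\phi^k(x_0)}-\sqrt d\to H^{-1}_{\pi/2}(q_0)$. The errors for batch sizes $1$ and $k$ therefore converge jointly in law to
\begin{equation}\label{eq:limiterror}
H_{\pi/2}^{-1}(q_0)-H_{\pi/2}^{-1}\big(q^i(\pi/2)\big)>0,\qquad i\in\{1,k\},
\end{equation}
where $q_0$ is uniform on $(0,1)$.

\paragraph{Step 3: Comparison.}
By (F1) and (F2), $J_k\geqslant J_1$. Hence $\delta=q^1-q^k$ is nonnegative and satisfies $\delta'\geqslant-c\,\delta$ for some constant $c$. If $\delta(\pi/2)=0$, then $\delta\equiv0$, and so $J_k=J_1$ at the point $(\pi/4,q^1(\pi/4))$.

Both $J_k(\pi/4,\cdot)$ and $J_1(\pi/4,\cdot)$ are real-analytic, because $\Xi_{\pi/4}$ has an independent Gaussian summand. If they were identical, the two laws of $\Xi_{\pi/4}$ would be translates of each other, and $T_k$ would have variance $1$. The map in (F1) would then be a translation, and $a_k$ would be an exponential function. This is impossible, since $a_k$ is bounded and nonconstant.

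So the two functions agree at countably many points at most. Since $q_0\mapsto q^1(\pi/4)$ is injective, $\delta(\pi/2)>0$ for almost every $q_0$. With \eqref{eq:limiterror}, this proves part 1.

\paragraph{Step 4: Thin shells.}
Here $B\sim\mathcal N(0,\tau^2/2)$. Let $\Phi$ be the standard normal distribution function, and let $\mathcal I=\Phi'\circ\Phi^{-1}$. Then $J_1=\mathcal I/s_1$. As $k\to\infty$, Proposition~\ref{prop:limits}(2) shows that the density of $\Xi_\theta-\sqrt{2\log k}\,\sin\theta\cos\theta$ converges to that of $\mathcal N(0,s_0(\theta)^2)$, uniformly in $(\theta,\xi)$. Thus $J_k\to\mathcal I/s_0$ locally uniformly, and the solutions of \eqref{eq:ode} converge.

When $J=\mathcal I/s_i$, the quantity $\Phi^{-1}(q)$ has derivative $-\epsilon\omega/(2s_i)$. The error \eqref{eq:limiterror} then equals $\frac{\epsilon\tau}{2\sqrt2}\int\omega/s_i$, which gives the stated ratio. Finally, with $\psi=\pi/2-\theta$, we have $s_0\asymp\psi^2+\tau$ and $s_1\asymp\psi+\tau$. The two integrals are therefore of order $\tau^{-1/2}$ and $\log(1/\tau)$.\qed

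\subsection{Discrete targets (Theorem~\ref{thm:discrete})}

The construction uses the freezing transition of Derrida's random energy model. Its role in diffusion models was identified by \citet{biroli}.

\paragraph{Step 1: The target.}
Set
\[
L=\lceil2K/\varepsilon\rceil,\qquad\delta=\frac1{5L},\qquad\beta=\frac{\delta^2}{100},\qquad\eta=\frac\beta{16K^2},\qquad\Gamma=4K^2 .
\]
Let $M\to\infty$, $N=\log M$ and $R=\sqrt{2N}$. Take an orthonormal basis consisting of vectors $f_\ell$, $e_{\ell j}$, $e'_{\ell j}$, for $\ell\leqslant L$ and $j\leqslant M$, and of $D$ further vectors spanning a subspace $\mathcal H$. The integer $D$ is chosen in Step 2. We write $z_\ell=\ip z{f_\ell}$ and $z_{\ell j}=\ip z{e_{\ell j}}$. Each family $(e_{\ell j})_j$ or $(e'_{\ell j})_j$ is called a \emph{block}.

The target is a uniform mixture of $L$ classes. With $\rho_\ell=1+\ell/L\in(1,2]$, class $\ell$ consists of the following atoms. Within each row, the atoms have equal weights.
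\[
\begin{array}{lll}
\text{type}&\text{atoms}&\text{total weight in the class}\\\hline
\text{main}&v_{\ell j}=2Rf_\ell+\rho_\ell Re_{\ell j}&1-M^{-\beta}-M^{-\Gamma}\\
\text{decoy}&2Rf_\ell+(1-\eta)\rho_\ell Re'_{\ell j}+h,\quad h\in\{\pm N^2/\sqrt D\}^D\subset\mathcal H\quad&M^{-\beta}\\
\text{base}&2Rf_\ell&M^{-\Gamma}
\end{array}
\]

In the variables of Proposition~\ref{prop:rect}, the Euler scheme started at $x$ reads $z^{i+1}=z^i+(s_{i+1}-s_i)m^i$, where $m^i$ is the posterior mean at $(s_i,z^i)$. Its output is $m^{n-1}$. In particular,
\begin{equation}\label{eq:hull}
z^i-x\in s_i\operatorname{conv}(\operatorname{supp}\nu),
\end{equation}
and the coordinates outside $\mathcal H$ never decrease.

The posterior weight of $y$ is proportional to $\nu(\{y\})\,e^{s\ip zy-s^2\nm y^2/2}g_k(z-sy,y)$. All atoms of class $\ell$ share the factor $L^{-1}e^{2sRz_\ell-2s^2R^2}$. We call what remains the \emph{reduced weight}. With $a=\rho_\ell s$, the reduced weight of $v_{\ell j}$ is
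\begin{equation}\label{eq:reduced}
(1-o(1))\,M^{-1}e^{aRz_{\ell j}-a^2N}\,g_k(z-sv_{\ell j},v_{\ell j}).
\end{equation}

\paragraph{Step 2: Typical initial points.}
Let $\psi(a)=(a-1)_+^2$. With probability $1-o(1)$, the point $x\sim\mu$ has the following properties, where $(x_j)$ denotes its coordinates in any one block.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item We have $|x_j|\leqslant R$ for all $j$, and at most $M^{1-\delta^2/16}$ of the $x_j$ are below $-\delta R/4$. The class coordinates satisfy $|x_\ell|\leqslant\log N$, and the two largest of them differ by at least $1/\log N$.
\item Uniformly for $0\leqslant a\leqslant\Gamma$, we have $M^{-1}\sum_je^{aRx_j-a^2N}=M^{-\psi(a)+o(1)}$.
\item Let $a$ be one of the finitely many values $\rho_\ell i/(n-i)$ with $i<n\leqslant K$. If $a\leqslant2/3$, the average in (ii) is $1+o(1)$. If $a>1$, then $\sum_je^{aR(x_j-\max_ix_i)}\leqslant\log N$. The two largest $x_j$ differ by at least $1/(R\log N)$.
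\item For all $s\leqslant\Gamma$ and all $z\in x+s\operatorname{conv}(\operatorname{supp}\nu)$, with $h$ uniform,
\[
\E_he^{s\ip zh-s^2N^4/2}\leqslant2,\qquad
\E_h\big[e^{s\ip zh-s^2N^4/2}\,\mathbf 1_{\ip{z-sh}h\geqslant N^2}\big]\geqslant\tfrac17 .
\]
\end{enumerate}
Item (i) follows from Gaussian tail bounds and Markov's inequality. The first claim of (iii) holds because the variance of the average is at most $M^{2a^2-1}$.

Item (ii) and the rest of (iii) are standard facts on the random energy model \citep[Chapter~9]{bovier}. The logarithm of the average in (ii), divided by $N$, converges in probability to $-\psi(a)$, and convexity of the log-partition function makes this uniform. For $a>1$, the sum in (iii) is tight, and so is the inverse of $R$ times the top gap.

For (iv), fix $M$ and let $D\to\infty$. The $\mathcal H$-component of $z-x$ has norm at most $\Gamma N^2$. So, with probability tending to $1$ and uniformly in $z$, the variable $\ip zh/N^2$ is a Rademacher sum with variance $1+o(1)$ and vanishing coefficients. It converges to $\mathcal N(0,1)$ together with its exponential moments. The two expectations thus tend to $1$ and to $\PP(\mathcal N(0,1)\geqslant1)>1/7$. We fix $D$ so that (iv) holds with probability at least $1-1/M$.

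From now on, $x$ satisfies (i)--(iv).

\paragraph{Step 3: Independent pairing succeeds.}
Here $g_1=1$, $s_i=i/(n-i)$ and $a\leqslant2K$.

We first show by induction that, at every step and in every class, the main atoms carry all but a fraction $M^{-\beta/3}$ of the posterior mass of the class. By (ii) and monotonicity of the coordinates, their total reduced weight is at least $M^{-\psi(a)-o(1)}$. The coordinates along the $e'_{\ell j}$ have so far moved by $o(1/R)$. By (ii) and (iv), the decoys therefore have total reduced weight at most $M^{-\beta-\psi((1-\eta)a)+o(1)}$. The claim follows because $\psi(a)-\psi((1-\eta)a)\leqslant2\eta a^2\leqslant\beta/2$ and $\psi(a)\leqslant\Gamma-1$.

Next, let $\ell^*$ maximize $x_\ell$. We show that the other classes have posterior mass at most $e^{-N^{1/3}}$ at every step $i\geqslant1$. The first step moves all $z_\ell$ by the same amount, and each block coordinate by $O(R/M)$. At $s_1\leqslant1/3$, every class has reduced weight $1+o(1)$ by (iii). The gap in (i) then gives the claim for $i=1$. For $i\geqslant2$, the induction hypothesis gives, for $\ell\neq\ell^*$,
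\[
2s_iR\,(z^i_{\ell^*}-z^i_\ell)\geqslant(8-o(1))\,s_i(s_i-s_1)N .
\]
The blocks of class $\ell$ have moved by $o(1/R)$, so its reduced weight is at most $M^{o(1)}$. That of class $\ell^*$ is at least $M^{-\psi(a)-o(1)}$, where $\psi(a)\leqslant(2s_i-1)_+^2\leqslant4s_i(s_i-s_1)$. This proves the claim.

Finally, let $j^*$ maximize $x_{\ell^*j}$. The weight \eqref{eq:reduced} increases with $z_{\ell^*j}$, so the gaps $z_{\ell^*j^*}-z_{\ell^*j}$ never shrink. At step $n-2$ we have $s\geqslant1$, and so $a>1$. By (iii), the posterior mass of $v_{\ell^*j^*}$ exceeds that of each other $v_{\ell^*j}$ by at least $1/(3\log^2N)$. This step therefore widens every gap by at least $R/(3\log^2N)$. By (iii) again, at the last evaluation the other main atoms of the class have total mass at most $e^{-R^2/(3\log^2N)}\log N$.

All atoms have norm $O(N^2)$, so the output is $v_{\ell^*j^*}+o(1)$. Under $\mu$, the pair $(\ell^*,j^*)$ is uniform. This proves part 1 for large $M$.

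\paragraph{Step 4: Minibatch OT fails.}
Fix $2\leqslant k\leqslant K$ and a grid with at most $K$ steps. Say that class $\ell$ is \emph{missed} if $|\rho_\ell s_i-1|\geqslant\delta$ for all $i<n$. If $|\rho_\ell s_i-1|<\delta$, then $s_i>2/5$, so the numbers $\rho_{\ell'}s_i$ are more than $2\delta$ apart. Each $s_i$ can thus violate the condition for one class only, and at least $L-K$ classes are missed.

Fix a missed class $\ell$. We prove by induction on the step that every $v_{\ell j}$ has posterior mass at most $M^{-c}$, where
\[
2c=\min\Big\{\delta^2-\beta,\ \min_{1+\delta\leqslant a\leqslant\Gamma}\big[\psi(a)-\psi((1-\eta)a)\big]\Big\}>0 .
\]
All estimates below are uniform in the grid. At the current step, the induction hypothesis and (i) give
\begin{equation}\label{eq:stuck}
z_{\ell j}\leqslant R+aRM^{-c}.
\end{equation}

Suppose first that $a>\Gamma$. By \eqref{eq:reduced} and \eqref{eq:stuck}, the reduced weight of $v_{\ell j}$ is at most $KM^{-a^2/2}\leqslant KM^{-8K^4}$. By Lemma~\ref{lem:density}, that of the base atom is at least $L^{-K}M^{-4K^3}$. The claim follows in this case. Assume from now on that $a\leqslant\Gamma$.

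\emph{The decoys keep their weight.} Let $y$ be a decoy of class $\ell$ with $\ip{z-sh}h\geqslant N^2$, and freeze the pair $(z-sy,y)$ in a batch. With probability $2^{1-k}-o(1)$, three things happen: no other target is a decoy, $\ip{X^i}h\leqslant0$ for all $i\geqslant2$, and the coordinates outside $\mathcal H$ contribute $O(N)$ to each inner product. On this event every optimal permutation matches $z-sy$ with $y$. So $g_k(z-sy,y)\geqslant2^{-K}$. By (ii), (iv) and monotonicity of the coordinates, the decoys of class $\ell$ have total reduced weight at least
\begin{equation}\label{eq:decoy}
M^{-\beta-\psi((1-\eta)a)-o(1)}.
\end{equation}

\emph{Early evaluations.} By \eqref{eq:reduced} and \eqref{eq:stuck}, the reduced weight of $v_{\ell j}$ is at most $2M^{-(a-1)^2}g_k$. If $a\leqslant1-\delta$, use $g_k\leqslant K$ and compare with \eqref{eq:decoy}. The posterior mass of $v_{\ell j}$ is at most $M^{\beta-\delta^2+o(1)}\leqslant M^{-c}$.

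\emph{Late evaluations.} Let $a\geqslant1+\delta$, $y=v_{\ell j}$ and $x'=z-sy$. For another main atom $Y=v_{\ell'j'}$,
\[
\ip{x'}{Y-y}=2R\ip{x'}{f_{\ell'}-f_\ell}+\rho_{\ell'}Rz_{\ell'j'}+\rho_\ell R\,(aR-z_{\ell j}).
\]
By \eqref{eq:hull} and (i), the first term is at least $2R(x_{\ell'}-x_\ell)\geqslant-o(N)$. By (i), the second is at least $-\delta N$, except for a fraction $M^{-\delta^2/16}$ of the indices $j'$. By \eqref{eq:stuck}, the third is at least $2\delta N-o(N)$. Since $\nm{Y-y}^2\leqslant32N$, every nonexceptional $Y$ satisfies
\[
\PP_{X\sim\mu}\big(\ip{X-x'}{Y-y}\geqslant0\big)\leqslant M^{-\delta^2/64+o(1)}.
\]
Adding the $\nu$-mass of the decoys, the base atoms, the exceptional atoms and $y$ itself gives $p(x',y)\leqslant2M^{-\beta}$. Since $k\geqslant2$, Lemma~\ref{lem:density} yields
\[
g_k(x',y)\leqslant2\,K!\,M^{-\beta}.
\]
This penalty cancels the small prior weight of the decoys. Comparing with \eqref{eq:decoy}, the posterior mass of $v_{\ell j}$ is at most $M^{\psi((1-\eta)a)-\psi(a)+o(1)}\leqslant M^{-c}$. The induction is complete.

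\paragraph{Step 5: Conclusion.}
Let $E$ be the set of main atoms of the missed classes. Then $\nu(E)\geqslant1-\varepsilon/2-o(1)$. The output is a posterior mean, so by Step 4 its coordinate along $e_{\ell j}$ is $o(1)$ for every missed $\ell$ and every $j$. With probability $1-o(1)$, the output is therefore at distance at least $R-o(1)>1$ from $E$. For large $M$, this gives $d_{\mathrm{LP}}((f^k_n)_\sharp\mu,\nu)\geqslant1-\varepsilon$, simultaneously for all $2\leqslant k\leqslant K$ and all grids with at most $K$ steps.\qed

\end{document}
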